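# Submodular Cover with Quotas and Costs Evolving over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plans for infrastructure are often bound by milestones that say how much must be covered by each date, but not what. We extend Mihail's model of set cover over time to such quotas. Coverage is measured by integer-valued monotone submodular functions, quotas and prices are known in advance, and purchases are permanent. We give a randomized polynomial-time algorithm that meets every quota at expected cost $O(\log k)$ times the optimum, where $k$ is the largest total value of a single set. The factor does not depend on the number of dates. It improves to $(1+o(1))\ln k$ for matroid rank functions, and to $\ln k+O(\ln\ln k)$ for partial set cover with one quota per date. Both refinements match the hardness of the static problem in the leading term.

The technical difficulty is that a random sample from a fractional plan meets each quota with good probability, yet may miss many quotas over a long horizon. We repair all of them together by polymatroid intersection, and show that each purchase is rarely needed for the repair.

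Whether general submodular functions admit the leading constant 1 remains open.

## 1 Introduction: Set Cover with Milestones

A provider who builds a network over many years may have to reach one million households by the third year and five million by the tenth. The choice of households is left to the provider. Falling prices favor late purchases, the milestones force early ones, and the value of each purchase depends on its overlap with the others.

Mihail [10] studied planning of this kind when every element has its own requirement at every date, and sets are in unlimited supply. She splits the requirements into *lines*, each a single unit of demand with a fixed deadline, and covers the lines greedily. For sets of size at most $k$ this gives the static factor $\mathcal H(k)=1+\frac12+\dots+\frac1k$, whatever the number $T$ of dates. Under quotas there are no such lines, because the deadline of an element is part of the solution. In the static setting this makes no difference: Wolsey [14] obtains $\mathcal H(k)$ for partial cover and for every integer-valued submodular measure of coverage. We ask *whether planning for quotas is also possible with a guarantee independent of the horizon*.

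The known general bounds grow with $T$. Wolsey's theorem gives $\mathcal H(kT)$, as we recall in Section 2. Algorithms for several partial or submodular covering constraints [2] [6] pay the logarithm of the number of constraints in which a set takes part, which here can be $T$ or more. For additive measures, the problem can be recast as covering points by intervals with capacities, where quasi-uniform sampling [13] [5] [1] avoids the dependence on $T$. That method needs the contribution of a set to a constraint to be fixed in advance, which fails once sets overlap.

In Section 3 we obtain the factor $O(\log k)$ for all integer-valued monotone submodular measures. For matroid rank functions, which include Mihail's problem with a limited supply of each set, the factor is $\ln k+O(\sqrt{\ln k})$. It matters that purchases are permanent. If they can expire, Gupta, Talwar and Wieder [9] show that a factor $\Omega(\min\{\log r,\log T\})$ is NP-hard already for one graphic matroid of rank $r$, where $k=1$.

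In Section 4 we use this algorithm as a subroutine to obtain $\ln k+O(\ln\ln k)$ for partial cover with one quota per date. Trevisan [12] showed that approximating static set cover within $\ln k-O(\ln\ln k)$ is NP-hard. Thus, for partial cover, arbitrarily many milestones cost only a lower-order term. Section 5 lists open questions.

## 2 Reduction to Submodular Cover and a factor $\mathcal H(kT)$ Approximation

A *polymatroid* is an integer-valued monotone submodular function with $f(\emptyset)=0$. We write $f(A\mid S)=f(A\cup S)-f(S)$, and $x(A)=\sum_{p\in A}x_p$ for a vector $x$.

An instance of SUBMODULAR COVER OVER TIME has $m$ sets, $T$ dates, and polymatroids $f_1,\dots,f_n$ on $[m]$, given by value oracles. Buying set $j$ at date $t$ costs $c(j,t)\in\mathbb N_0$. The sets bought by date $t$ must have $f_i$-value at least a given integer $r(i,t)$, where $0\le r(i,t)\le f_i([m])$. Since nothing is removed, we may assume that $r(i,t)$ is nondecreasing in $t$. Costs may vary arbitrarily. Put
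$$k=\max_j\sum_i f_i(\{j\}),\qquad \kappa=\max_{i,j}f_i(\{j\}),\qquad \Delta=\max_j|\{i:f_i(\{j\})>0\}|.$$
Then $\max\{\kappa,\Delta\}\le k\le\kappa\Delta$. We assume $k\ge1$, and asymptotic bounds are to be read as constants when $k<3$. Mihail's problem is the case $f_i(J)=|\{j\in J:i\in S_j\}|$, with sufficiently many copies of each set listed.

Let $E=[m]\times[T]$ be the set of *purchases*. For $X\subseteq E$, let $X_t$ consist of the purchases in $X$ of date at most $t$, and let $f_i(X)$ be the value of the sets that occur in $X$. The problem is
$$\mathrm{OPT}=\min\{c(X): X\subseteq E,\ f_i(X_t)\ge r(i,t)\ \ \forall i,t\}.$$

**Theorem 1.** [Wolsey]. *For a polymatroid $F$ on $E$, the greedy algorithm finds a set $X$ with $F(X)=F(E)$ whose cost is within a factor $\mathcal H(\max_pF(\{p\}))$ of the minimum.*

Taking $F(X)=\sum_{i,t}\min\{f_i(X_t),r(i,t)\}$ gives the factor $\mathcal H(kT)$.

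To do better we round Wolsey's relaxation, written separately for each quota. Let $d_{it}(S)=\max\{0,r(i,t)-f_i(S)\}$. The relaxation asks for $x\ge0$ with
$$\sum_{p\in E_t}x_p\min\{f_i(p\mid S),\,d_{it}(S)\}\ \ge\ d_{it}(S)\qquad\forall i,\ \forall t,\ \forall S\subseteq E_t.\tag{1}$$
The coefficients are the marginals of the submodular function $\min\{f_i,r(i,t)\}$. Hence they do not increase as $S$ grows, and for every $Y\subseteq E_t$,
$$\sum_{p\in Y}\min\{f_i(p\mid S),\,d_{it}(S)\}\ \ge\ d_{it}(S)-d_{it}(S\cup Y).\tag{2}$$
In particular, every feasible plan satisfies (1).

We sample with the exponential clocks of [3]. Give each purchase $p$ an independent exponential variable of rate $x_p$, and let $R(s)$ contain the purchases whose variable is at most $s$. Then $\mathbb E\,c(R(s))\le s\,c\cdot x$, and $R(Ns)$ is distributed as the union of $N$ independent copies of $R(s)$. For any set function $\phi$,
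$$\frac{d}{ds}\mathbb E\,\phi(R(s))=\sum_px_p\,\mathbb E\big[\phi(R(s)+p)-\phi(R(s))\big].\tag{3}$$

## 3 A factor $O(\log k)$ Sample-and-Repair Algorithm

How can we avoid a union bound over the dates? We let the sample fail, and repair each function separately. As in quasi-uniform sampling [13] [5], the analysis orders the purchases so that each is rarely needed once its predecessors are available. Our order is by obsolescence: the next purchase is the one that first becomes redundant with good probability. After that date it is rarely needed because it is redundant. Before that date, all remaining purchases still add value, and this limits the ways in which the sample can fail.

We use the following parameters, whose constants are not optimized:
$$\lambda=\ln(44\kappa),\qquad N=21+\big\lceil\sqrt{\ln\Delta/\lambda}\,\big\rceil,\qquad\beta=N\lambda,\qquad\alpha=N\beta,$$
$$\theta=22\kappa e^{-\beta},\qquad M=e^{4\beta},\qquad L=\lceil2\alpha\kappa M\rceil.$$
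They satisfy $e^\beta=(44\kappa)^N$, $\ \alpha\le\beta^2\le e^\beta$, $\ L\le\alpha e^{5\beta}$, and $\alpha-21\beta\ge\ln\Delta$.

> SAMPLE-AND-REPAIR ALGORITHM
>
> compute the greedy solution of Section 2, and return it if $\mathcal H(kT)\le\alpha$;
>
> find a fractional plan $x$ by Lemma 3;
>
> draw a fresh sample $R=R(\alpha)$;
>
> for each $i$, compute a repair $Z^i$ of $R$ by Lemma 2;
>
> return the cheaper of $R\cup\bigcup_iZ^i$ and the greedy solution.

When discussing one function we write $f,r_t,d_t$ for $f_i,r(i,t),d_{it}$, and we delete from $E$ the purchases with $f(\{p\})=0$.

We use three facts of Edmonds [7] about the polytope $\mathcal P(f)=\{z\ge0:z(S)\le f(S)\ \forall S\}$ of a monotone submodular $f$ with $f(\emptyset)=0$.

* For capacities $u\ge0$, the function $f^u(A)=\min_{S\subseteq A}\{f(S)+u(A\setminus S)\}$ is monotone submodular, and $\mathcal P(f^u)=\{z\in\mathcal P(f):z\le u\}$.
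* For every chain of sets, some $z\in\mathcal P(f)$ has $z(A)=f(A)$ for all members $A$ of the chain.
* If $f$ and $g$ are polymatroids, then $\mathcal P(f)\cap\mathcal P(g)$ has integral vertices.

Submodular minimization, and hence linear optimization over these polytopes, takes polynomial time [11].

**Lemma 2.** *Given $R\subseteq E$, one can find in polynomial time a set $Z$ with $f((R\cup Z)_t)\ge r_t$ for all $t$, such that $c(Z)\le c\cdot u$ for every $u\ge0$ satisfying*
$$f(S\cup R_t)+u(E_t\setminus S)\ge r_t\qquad\forall t,\ \forall S\subseteq E_t.\tag{4}$$

*Proof.* Put $r_0=0$ and $g(S)=\max_{(j,t)\in S}(r_T-r_{t-1})$, with $g(\emptyset)=0$. This is a polymatroid, and $\mathcal P(g)$ is described by $z\ge 0$ and $z(E\setminus E_t)\le r_T-r_t$ for $0\le t<T$. Therefore
$$Q=\{z\in\mathcal P(f):\ z(E)=r_T,\ \ z(E_t)\ge r_t\ \ \forall t\}$$
is a face of $\mathcal P(f)\cap\mathcal P(g)$.

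Let $u$ satisfy (4). For example, the constant vector $\kappa$ does. Let $\bar u$ equal $u$ outside $R$ and $\infty$ on $R$. Then $f^{\bar u}(E_t)\ge r_t$, so some $z\in\mathcal P(f)$ with $z\le\bar u$ has $z(E_t)\ge r_t$ for all $t$. Lower its coordinates, latest first, until $z(E)=r_T$. The result is a point of $Q$ with $\sum_{p\notin R}c_pz_p\le c\cdot u$.

Now take a vertex $z$ of $Q$ minimizing this sum, and let $Z=\{p\notin R:z_p>0\}$. Since $z$ is integral, $c(Z)\le c\cdot u$. Also $f((R\cup Z)_t)\ge z((R\cup Z)_t)=z(E_t)\ge r_t$. ∎

We next define the order. The *core* $K(A)$ of $A\subseteq E$ is the largest maximizer of $Lx(S)-f(S)$ over $S\subseteq A$. Since this function is supermodular, the core is well defined, is computable in polynomial time, and grows with $A$. For $K=K(A)$ and any $S$,
$$f(K\mid S)\le f(K)-f(K\cap S)\le Lx(K\setminus S).\tag{5}$$

Given an ordering of $E$ and a prefix $P$ of it, possibly empty or all of $E$, write
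$$V=E\setminus P,\qquad K^t=K(P_t),\qquad q(p,t)=\Pr\big[f(p\mid K^t\cup R(\beta)_t)>0\big].$$
The ordering is *sound* if every prefix $P$ has the following two properties.

(a) For each $t$, with probability at least $1-e^{-\alpha}$, inequality (1) for date $t$ holds at all the sets $K^t\cup R(s)_t$ with $0\le s\le\alpha$.

(b) If $P\ne E$ and $p$ is the next purchase, there is $t^*\in[T+1]$ such that $q(p',t)\ge\theta$ for all $t<t^*$ and $p'\in V_t$, and such that $q(p,t^*)\le2\theta$ if $t^*\le T$.

**Lemma 3.** *If $x$ satisfies (1), every $f_i$ has a sound ordering. Moreover, in time polynomial in the input size and $e^\alpha$, one can find $x\ge 0$ with $c\cdot x\le\mathrm{OPT}$ such that, with probability at least $1-1/(kT)$, every $f_i$ has a sound ordering.*

*Proof.* Given $x$ and $i$, build the ordering one purchase at a time. For the current prefix, estimate every $q(p,t)$ within $\theta/2$. Let $t^*$ be the first date at which some $p\in V_{t^*}$ has estimate at most $3\theta/2$, and append this $p$. If there is no such date, take $t^*=T+1$ and append any $p\in V$. This ensures (b). Property (a) is automatic when $x$ satisfies (1), which proves the first statement.

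For the second we use the round-or-cut method [4], looking for violated inequalities by sampling, as in [8]. To test a candidate $x$, build the orderings using sampled estimates. For every $i$, every prefix and every date, run the clocks $\lceil\ell e^\alpha\rceil$ times and check (1) at the at most $|E|+1$ sets of each run. Return a violated inequality if one is found, and otherwise accept $x$. A failure of (a) goes unnoticed with probability at most $e^{-\ell}$, and $1/\theta\le e^\alpha$. So within the stated time, the probability of ever accepting an unsound ordering can be made less than $1/(kT)$.

For an integer $B$, run the ellipsoid method with this test on the points of $[0,1]^E$ satisfying (1) and $c\cdot x\le B$. It either accepts a point of cost at most $B$, or proves $B<\mathrm{OPT}$. Binary search on $B$ finishes the proof. ∎

Fix a sound ordering. Since $R(0)=\emptyset$ almost surely, (a) implies that (1) holds at $K^t$. Hence
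$$r_t-f(K^t)\le\kappa\,x(E_t\setminus K^t).\tag{6}$$
By (a) and (3), the function $\psi(s)=\mathbb E\,d_t(K^t\cup R(s)_t)$ satisfies $\psi'\le-\psi+e^{-\alpha}\psi(0)$ on $[0,\alpha]$. Hence
$$\mathbb E\,d_t(K^t\cup R(s)_t)\le2e^{-s}\,d_t(K^t),\qquad0\le s\le\alpha.\tag{7}$$

Let $R=R(\alpha)$, let $p$ be a purchase, and let $P$ be the prefix preceding it. Call $p$ *active* if at some date $t$ all three of the following hold:
$$f(K^t)+Lx(P_t\setminus K^t)<r_t,\qquad f(K^t\cup R_t)<r_t,\qquad f(p\mid K^t\cup R_t)>0.\tag{8}$$

**Lemma 4.** *The vector $u$ with $u_p=Lx_p$ for active $p$, and $u_p=0$ otherwise, satisfies (4).*

*Proof.* Fix $t$. For $A\subseteq E_t$ let
$$F(A)=\min_{S\subseteq A}\{f(S\cup R_t)+Lx(A\setminus S)\},\qquad G(A)=\min\{F(A),r_t\}.$$
Both functions are monotone and submodular. For any prefix $P$, the definition of the core gives $F(P_t)\ge f(K^t)+Lx(P_t\setminus K^t)$. Taking $P=E$ and using (6), we get $G(E_t)=r_t$.

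By (5), the minimum defining $F(P_t)$ is attained at some $S\supseteq K^t$. Hence $F(P_t)\ge f(K^t\cup R_t)$. If $f(p\mid K^t\cup R_t)=0$, the choice $S+p$ also shows $F(P_t+p)=F(P_t)$. Thus, whichever condition of (8) fails, an inactive $p\in E_t$ with preceding prefix $P$ has $G(P_t+p)=G(P_t)$.

Let $A$ be the set of active purchases in $E_t$. Adding them in order and using submodularity gives $G(A)-G(\emptyset)\ge G(E_t)-G(\emptyset)$. So $F(A)\ge r_t$, which implies (4) by the monotonicity of $f$. ∎

**Lemma 5.** *Every purchase is active with probability at most $\alpha e^{14\beta-\alpha}$.*

*Proof.* Fix $p$, its preceding prefix $P$, and the date $t^*$ of (b). View $R$ as the union of $N$ independent copies of $R(\beta)$. If the third condition of (8) holds at some $t\ge t^*$, then $f(p\mid K^{t^*}\cup R'_{t^*})>0$ for every copy $R'$. This has probability at most $(2\theta)^N=e^{\beta-\alpha}$.

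For the dates before $t^*$, put
$$\rho_t=r_t-f(K^t),\qquad\sigma_t=x(P_t\setminus K^t),\qquad v_t=x(V_t).$$
Call $t<t^*$ *critical* if $L\sigma_t<\rho_t$, and say that $t$ *fails* if $f(R_t\mid K^t)<\rho_t$. These are the first two conditions of (8), so it remains to bound the probability that some critical date fails. At a critical date, (6) gives $\rho_t\le\kappa(v_t+\sigma_t)\le\kappa v_t+\rho_t/2$. Therefore
$$1\le\rho_t\le2\kappa v_t,\qquad\sigma_t\le v_t/(\alpha M).$$

We partition the critical dates into classes. For a class with first date $a$ and last date $b$, define
$$Y(X)=f(X\cap V_a\mid K^b),\qquad W=(V_b\setminus V_a)\cup(P_b\setminus K^b).$$
The sets $V_a$, $K^b$ and $W$ partition $E_b$, and $x(W)=v_b-v_a+\sigma_b$. Since the cores grow with $t$, every $X\subseteq E$ and every $t$ in the class satisfy
$$f(X_t\mid K^t)\ \ge\ Y(X)\ \ge\ f(X_b\mid K^b)-\kappa|X\cap W|.\tag{9}$$

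*Dates with $v_t\le M$.* Classify them by the pair of integers $(\lfloor\alpha v_t\rfloor,\rho_t)$. There are at most $4\alpha\kappa M^2$ classes, and each has $x(W)\le2/\alpha$.

If some date of a class fails, then $Y(R)<\rho_b$. Independently of this event, $R$ misses $W$ with probability at least $e^{-2}$. When both events occur, $b$ fails, by (9). A failure leaves a deficit of at least 1, so (7) gives
$$\Pr[Y(R)<\rho_b]\le e^2\Pr[b\text{ fails}]\le2e^{2}\rho_be^{-\alpha}\le4e^2\kappa Me^{-\alpha}.$$
These classes contribute at most $16e^2\alpha\kappa^2M^3e^{-\alpha}$ in total.

*Dates with $w<v_t\le2w$, where $w=2^\ell M$ and $\ell=0,1,\dots$* Here $\rho_t\le4\kappa w$. Cut the range of $v_t$ into intervals of length $\theta w/(16\beta\kappa)$, and the range of $\rho_t$ into intervals of length $\theta w/16$. This gives at most
$$\lceil16\beta\kappa/\theta\rceil\,\lceil64\kappa/\theta\rceil\le3\beta e^{2\beta}$$
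classes. Fix one, and let $\bar\rho$ be its largest $\rho_t$. By (7),
$$\mathbb E f(R(\beta-1)_b\mid K^b)\ \ge\ \rho_b-4\kappa v_be^{1-\beta}\ \ge\ \rho_b-\theta v_b/2.$$
For $s\le\beta$, the derivative of $\mathbb E f(R(s)_b\mid K^b)$ is at least $\sum_{p'\in V_b}x_{p'}q(p',b)\ge\theta v_b$. This follows from (3), the integrality and submodularity of $f$, and property (b). So at $s=\beta$ there is a surplus:
$$\mathbb E f(R(\beta)_b\mid K^b)\ge\rho_b+\theta w/2.$$
We have $\kappa\beta\,x(W)\le\theta w/16+2\kappa w/M\le\theta w/8$ and $\bar\rho\le\rho_b+\theta w/16$. Hence (9) gives $\mathbb E\,Y(R(\beta))\ge\bar\rho+\theta w/4$.

One purchase changes $Y$ by at most $\kappa$, so the Efron–Stein inequality gives $\operatorname{Var}Y(R(\beta))\le\kappa^2\beta v_a\le2\kappa^2\beta w$. By Chebyshev's inequality,
$$\Pr[Y(R(\beta))<\bar\rho]\le\frac{32\kappa^2\beta}{\theta^2w}\le2^{-\ell}e^{-\beta}.$$
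If some date of the class fails, this event occurs for all $N$ copies, which has probability at most $2^{-\ell}e^{-\alpha}$. The sum over all classes and all $\ell$ is at most $6\beta e^{2\beta}e^{-\alpha}$.

Finally, $e^\beta+16e^2\alpha\kappa^2e^{12\beta}+6\beta e^{2\beta}\le\alpha e^{14\beta}$, because $e^\beta\ge44\kappa$. ∎

**Theorem 6. Performance Guarantee.** *The SAMPLE-AND-REPAIR ALGORITHM runs in polynomial time, always returns a feasible plan, and has expected cost at most $\gamma\cdot\mathrm{OPT}$, where*
$$\gamma=\alpha+2=\ln\Delta+O\big(\sqrt{\ln\Delta\,\ln2\kappa}+\ln2\kappa\big)=O(\log k).$$
*If every $f_i$ is a matroid rank function, then $\gamma=\ln k+O(\sqrt{\ln k})$. Moreover, in every instance, $\mathrm{OPT}\le\gamma\,c\cdot x$ for all $x\ge0$ satisfying (1).*

*Proof.* Feasibility follows from Lemma 2. Suppose that every $f_i$ has a sound ordering. By Lemmas 2, 4 and 5,
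$$\mathbb E\,c(Z^i)\le L\alpha e^{14\beta-\alpha}\sum_{p:\,f_i(\{p\})>0}c_px_p,\qquad\text{and}\qquad L\alpha e^{14\beta-\alpha}\le e^{21\beta-\alpha}\le\frac1\Delta.$$
Each purchase occurs in at most $\Delta$ of these sums. So the sample and all the repairs have expected cost at most $(\alpha+1)\,c\cdot x$. With the first part of Lemma 3, this proves the last statement.

In the algorithm, soundness fails with probability at most $1/(kT)$. The cost is then at most $\mathcal H(kT)\cdot\mathrm{OPT}$, which adds at most $\mathrm{OPT}$ to the expectation. The estimates of $\gamma$ follow from $\alpha\le(\sqrt{\ln\Delta}+22\sqrt\lambda)^2$, with $\kappa=1$ and $\Delta=k$ for matroids.

Lemma 3 is invoked only when $\alpha<\mathcal H(kT)$, and then $e^\alpha<e\kappa\Delta T$. Since $e^\alpha\ge\Delta(44\kappa)^2$, this forces $\kappa<T$. Thus $e^\alpha<enT^2$, and the running time is polynomial. ∎

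## 4 A factor $\ln k+O(\ln\ln k)$ Algorithm for Partial Cover

Can we recover the leading constant when one set contributes many units to one quota? We do so for PARTIAL COVER OVER TIME. Here a universe is partitioned into regions $U_1,\dots,U_n$, purchase $p$ supplies a set $S_p$, and $f_i$ counts the covered elements of $U_i$. Thus $k$ is the largest set size, and $\Delta$ is the largest number of regions that a set meets. One quota per date is the case $\Delta=1$.

By Theorem 6 we may assume $k\ge3$. We keep the meaning of $\gamma$, and reset the other parameters:
$$D=\lceil\ln\Delta+9\ln\ln k\rceil+7,\qquad\alpha=\lceil\ln k\rceil+D,\qquad\eta=D/\alpha,\qquad\varepsilon=1/\alpha.$$
Note that $\alpha=\Theta(\log k)$.

As in static partial cover [2] [6], we set apart the elements that are almost covered fractionally. An element $v$ is *heavy* at date $t$ if $\sum_{p\in E_t:\,v\in S_p}x_p\ge1-\eta$. Let $H_t$ be the set of these elements. For $H\subseteq U_i$ with $\rho=r(i,t)-|H|>0$, every feasible plan satisfies the knapsack-cover inequality
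$$\sum_{p\in E_t}x_p\min\{|(S_p\cap U_i)\setminus H|,\ \rho\}\ge\rho.\tag{10}$$
The ellipsoid argument of Lemma 3, now with a deterministic test, finds $x$ with $c\cdot x\le\mathrm{OPT}$ that satisfies (10) at $H=H_t\cap U_i$, for all $i,t$ with $\rho>0$.

> ALGORITHM FOR PARTIAL COVER OVER TIME
>
> find such an $x$, draw $R=R(\alpha)$, and set $R^+=R$;
>
> for each element $v$ that first becomes heavy at some date $t$ and is not covered by $R_t$, add to $R^+$ the cheapest purchase of $E_t$ containing $v$;
>
> set the costs of the purchases in $R^+$ to zero, and run the SAMPLE-AND-REPAIR ALGORITHM;
>
> return the union of its output and $R^+$.

The next lemma shows that little is left for the subroutine to pay.

**Lemma 7.** *There is a vector $x'\ge0$, depending on $R$, that always satisfies (1) and has*
$$\mathbb E\sum_{p\notin R^+}c_px'_p=O(1/\log^2k)\;c\cdot x.$$

*Proof.* Call the integers $n_1=1$, $n_{l+1}=\lfloor(1+\varepsilon)n_l\rfloor+1$ *round*. For every positive integer $s$ there is a round number in $[(1-\varepsilon)s,s]$, and one in $[s,(1+\varepsilon)s]$. The interval $[s,2s]$ contains $O(\alpha)$ of them.

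Fix a region, and intersect all sets, including the $H_t$, with it. List the elements of $S_p$ by the date at which they become heavy, latest first, beginning with those that never do. At each date $t$ with $p\in E_t$, the set $S_p\setminus H_t$ is an initial segment of this list. If it is nonempty, shorten it to the largest possible round length.

A *piece* $g$ of $p$ is a maximal interval of dates on which this shortened segment is one and the same set $S_g$. We say that $g$ is *alive* at these dates, and put $x_g=x_p$. A purchase has $O(\alpha^2)$ pieces, and at most one is alive at any date.

For a family $G$ of pieces, let $C(G)$ be the union of the sets $S_g$ over those $g\in G$ whose purchase is in $R$. For a set $Z$ of elements, let
$$W_h(G,Z)=\sum_{g\in G}x_g\min\{|S_g\setminus Z|,h\}.$$
Order the pieces by their last date, latest first. If $g$ is alive at $t$, let $G(g,t)$ consist of $g$ and the pieces preceding it that are alive at $t$. While $g$ is alive, this family only grows.

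Call $g$ *exposed* if, for some round $h$ and some date $t$ at which $g$ is alive, $G=G(g,t)$ satisfies
$$W_h(G-g,\emptyset)\le h,\qquad|C(G)|<h,\qquad W_h(G,C(G))>(\eta-3\varepsilon)h.\tag{11}$$
Let $y_p=\alpha x_p$ if $p$ has an exposed piece in some region, and $y_p=0$ otherwise. Let $x'$ be $y$ plus the indicator vector of $R^+$.

*Feasibility.* By (2) and the monotonicity of the coefficients, it suffices to show that $y$ satisfies (1) at each $S\supseteq R_t^+$. Let $Z$ be the part of the region that $S$ covers, and suppose that $d=r_t-|Z|>0$. Since $Z\supseteq H_t$, the number $\rho=r_t-|H_t|$ satisfies $d\le\rho$ and $|Z\setminus H_t|<\rho$. Choose a round $h\in[\rho,(1+\varepsilon)\rho]$.

By (10), the ordered list of pieces alive at $t$ has a shortest prefix $G^*$ with $W_h(G^*,\emptyset)\ge(1-\varepsilon)\rho$. These pieces avoid $H_t$, and each element of $Z\setminus H_t$ lies in pieces of total $x$-value less than $1-\eta$. Hence
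$$W_h(G^*,Z)\ge(1-\varepsilon)\rho-(1-\eta)\rho\ge(\eta-2\varepsilon)h.$$
Every $g\in G^*$ with $W_h(G(g,t),Z)>(\eta-3\varepsilon)h$ is exposed. Indeed, the first condition of (11) follows from the minimality of $G^*$, and the other two follow from $C(G(g,t))\subseteq Z\setminus H_t$.

The remaining pieces of $G^*$ form a prefix that contributes at most $(\eta-3\varepsilon)h$ to $W_h(G^*,Z)$. So the exposed pieces contribute at least $\varepsilon h$. Since $\min\{s,d\}\ge(d/h)\min\{s,h\}$ for all $s\ge0$, the left side of (1) for $y$ is at least $\alpha\varepsilon d=d$.

*Cost.* Fix $g$ and $h$. The families $G(g,t)$ that meet the first condition of (11) form a chain, which does not depend on $R$. Classify them by $\lfloor W_h(G-g,\emptyset)/(\varepsilon h)\rfloor$, giving at most $\alpha+1$ classes. If a member of a class satisfies (11), then the smallest member $G_0$ satisfies
$$|C(G_0)|<h,\qquad W_h(G_0,C(G_0))>(\eta-4\varepsilon)h.\tag{12}$$

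Put $\mu=\alpha(\eta-4\varepsilon)=D-4\ge3$ and $b=\min\{h,k\}$. Define a function $\phi$ of the sample to be $\mu^{-|C(G_0)|/b}$ if (12) holds, and $0$ otherwise. Once (12) is false, it stays false as the sample grows.

The pieces of $G_0$ belong to distinct purchases. Adding the purchase of a piece $g'\in G_0$ multiplies $\phi$ by at most
$$\mu^{-\xi}\le1-\xi(1-1/\mu),\qquad\text{where }\ \xi=\min\{|S_{g'}\setminus C(G_0)|,h\}/b\in[0,1].$$
So (3) gives
$$\frac d{ds}\mathbb E\,\phi(R(s))\le-(1-1/\mu)(\eta-4\varepsilon)\frac hb\,\mathbb E\,\phi(R(s)),$$
and therefore $\mathbb E\,\phi(R)\le e^{-(\mu-1)h/b}$. Since $\phi\ge\mu^{-h/b}$ under (12), that event has probability at most $\delta^{h/b}$, where $\delta=\mu e^{1-\mu}\le1/2$.

The round numbers $h\le k$ contribute $O(\alpha^2\delta)$ to the sum of these bounds. The larger ones contribute $O(\alpha)\sum_{l\ge0}\delta^{2^l}=O(\alpha\delta)$. Summing over classes, pieces and regions, a purchase has an exposed piece with probability $O(\Delta\alpha^5\delta)$. As $\delta=O(\alpha e^{-D})$, we obtain
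$$\mathbb E\,y_p=O(\Delta\alpha^7e^{-D})\,x_p=O(1/\log^2k)\,x_p.\qquad∎$$

**Theorem 8. Performance Guarantee.** *For $k\ge3$, the ALGORITHM FOR PARTIAL COVER OVER TIME runs in polynomial time, always returns a feasible plan, and has expected cost at most*
$$\big(\ln k+\ln\Delta+9\ln\ln k+O(1)\big)\cdot\mathrm{OPT}.$$
*With one quota per date, the factor is $\ln k+O(\ln\ln k)$.*

*Proof.* The sample has expected cost at most $\alpha\,c\cdot x$.

An element $v$ that first becomes heavy at date $t$ is missed by $R_t$ with probability at most $e^{-\alpha(1-\eta)}\le1/k$. The purchase added for it costs at most $(1-\eta)^{-1}\sum_{p:\,v\in S_p}c_px_p$. Summing over $v$ gives $\mathbb E\,c(R^+\setminus R)\le c\cdot x/(1-\eta)=O(c\cdot x)$.

By the last statement of Theorem 6, the instance with modified costs has optimum at most $\gamma\sum_{p\notin R^+}c_px'_p$. The subroutine returns a feasible plan and loses another factor $\gamma$ in expectation. Since $\gamma^2=O(\log^2k)$, Lemma 7 bounds its expected cost by $O(c\cdot x)$.

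The total is $(\alpha+O(1))\,c\cdot x$, and $c\cdot x\le\mathrm{OPT}$. ∎

## 5 Leading Constants and Partial Vertex Cover

For general polymatroids, Theorem 6 has the optimal order of magnitude, but its constant is large. We do not know whether $(1+o(1))\ln k$ can be achieved, even for a single polymatroid. For partial cover with many regions, it is open whether the term $\ln\Delta$ in Theorem 8 can be removed. It would also be useful to have a deterministic combinatorial algorithm, as in [10].

When each element lies in at most two sets, static partial cover has a constant-factor approximation. Our guarantees for this case still grow with $k$. We leave open whether partial vertex cover with one quota per date has an approximation factor independent of both the degrees and the horizon.
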